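# Limits of spectral inference from the reflexive generalized inverse and the Moore–Penrose inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflexive generalized inverse of a singular sample covariance matrix involves the population covariance matrix $\Sigma$, and it yields consistent estimators of the first two spectral moments of $\Sigma^{-1}$. We determine how far this extends for normal data with $p/n\to c>1$, when this inverse and the Moore–Penrose inverse are both available and the eigenvalues of $\Sigma$ lie in a given interval with endpoint ratio $\kappa$. The distribution of the log-eigenvalues can be estimated uniformly consistently if and only if $c\le2$ or $\kappa=o(\log^4n)$. Without eigenvalue bounds, the log-determinant has finite minimax risk if and only if $p\le 2n$. If $c>2$ and $\kappa/\log^4n\to\infty$, the minimax absolute error for $p^{-1}\log\det\Sigma$ is asymptotically $\frac{c-2}{2c}\log(\kappa/\log^4n)$.

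## 1 Introduction

Let $Y=\Sigma^{1/2}X$ be a $p\times n$ data matrix, where $p>n$, $\Sigma$ is positive definite and $X$ has independent standard normal entries. Put
$$S=\tfrac1nYY',\qquad S_0=\tfrac1nXX',\qquad V=\Sigma^{-1}Y .$$
Bodnar and Parolya [1] compared two generalized inverses of the singular matrix $S$:

- the Moore–Penrose inverse $S^+=nY(Y'Y)^{-2}Y'$;
- the reflexive inverse $S^-=\Sigma^{-1/2}S_0^+\Sigma^{-1/2}=nV(Y'V)^{-2}V'$.

They derived consistent estimators of $p^{-1}\operatorname{tr}\Sigma^{-1}$ and $p^{-1}\|\Sigma^{-1}\|_F^2$ from $S^-$ when $p/n\to c>1$, and concluded that $S^-$ gives access to functionals of the precision matrix. We ask what the best procedure can achieve when it is handed both inverses.

The matrix $S^-$ is not a function of the data alone. It becomes computable when the gradients of the log-density at the observations are recorded, since these are the columns of $-V$. Seyboldt, Carlson and Carpenter [2] use such gradients to precondition Hamiltonian Monte Carlo. They observe that draws and gradients control opposite ends of the spectrum, and they recover $\Sigma$ exactly from slightly more than $p$ draws.

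For $1\le\kappa\le\infty$, let $\mathcal C_\kappa$ be the set of positive definite matrices with eigenvalues between $\kappa^{-1/2}$ and $\kappa^{1/2}$. By rescaling, only the ratio of the endpoints matters. Write $\lambda_1\ge\dots\ge\lambda_p$ for ordered eigenvalues, $F^\Sigma$ for their distribution function and $\theta(\Sigma)=p^{-1}\log\det\Sigma$. The Lévy distance on the logarithmic scale is
$$d_L(F,G)=\inf\{\eta>0:\ F(e^{-\eta}\tau)-\eta\le G(\tau)\le F(e^\eta \tau)+\eta\ \text{ for all }\tau>0\}.$$
We study the risks
$$\mathcal D_n(\kappa)=\inf_{\hat\theta}\sup_{\Sigma\in\mathcal C_\kappa}E|\hat\theta-\theta(\Sigma)|,\qquad 
\mathcal L_n(\kappa)=\inf_{\hat F}\sup_{\Sigma\in\mathcal C_\kappa}E\,d_L(\hat F,F^\Sigma),$$
where the estimators are measurable functions of $(S^+,S^-)$. A positive definite estimator $\hat\Omega$ of $\Sigma^{-1}$ is judged by
$$\Lambda(\hat\Omega,\Sigma)=\max\{\lambda_1(\hat\Omega\Sigma),\,1/\lambda_p(\hat\Omega\Sigma)\}.$$

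The closest earlier results on these estimation problems use the data alone. Cai, Liang and Zhou [3] estimate $\theta$ uniformly in $\Sigma$ when $p\le n$. For $p>n$ their lower bound is of order $(np)^{-1/2}$ on the scale of $\theta$. Kong and Valiant [4] estimate a bounded spectrum through its moments, and Hong, Li and Pan [5] treat quadratic forms in $\Sigma^{-1}$ for bounded $\kappa$. Deitmar [6] obtains fast rates for test functions holomorphic on a large enough domain, with numerical evidence that the whole spectrum is much harder. We know of no earlier minimax lower bound for these targets when $S^-$ is available. The lower bounds of Section 4 hold even for estimators that use all of $(Y,V)$.

Section 2 constructs the estimators. Section 3 constructs covariance matrices that the two inverses cannot tell apart. The risks are evaluated in Section 4 and illustrated in Section 5, and Section 6 concludes.

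## 2 Estimation from $S^+$ and $S^-$

The letters $a,C$ denote positive constants that may depend on $c$ and may change from line to line.

We use three standard facts. First, if $AA'=\Sigma$, then
$$(Y,V)\overset d=(AX,A'^{-1}X),\qquad (S,S^-)\overset d=(AS_0A',A'^{-1}S_0^+A^{-1}).\tag{1}$$
Second, the singular values of a $k\times l$ standard normal matrix, $k\ge l$, satisfy (see [7])
$$P(s_{\max}>\sqrt k+\sqrt l+x)\le e^{-x^2/2},\qquad P(s_{\min}<\sqrt k-\sqrt l-x)\le e^{-x^2/2}.\tag{2}$$
Third, principal minors of order $|I|=k\le n$ have the laws
$$\det(S_0)_{II}\overset d=n^{-k}\prod_{j=n-k+1}^n\chi^2_j,\qquad
\det(S_0^+)_{II}\overset d=n^{k}\prod_{j=n-k+1}^n\beta_j\Big/\prod_{j=p-n+1}^{p-n+k}\chi^2_j ,\tag{3}$$
with independent factors and $\beta_j\sim\mathrm{Beta}(j/2,(p-n)/2)$. The first law is Bartlett's decomposition. For the second, write $S_0^+=nUW^{-1}U'$, where $W=X'X$ is independent of $U=XW^{-1/2}$. The beta product is Wilks' law for $\det (UU')_{II}$, and the chi-square product comes from a $k$-dimensional compression of $W^{-1}$ (see [8]).

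For $p\le2n$, split the identity matrix as $(E_1,E_2)$, with $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$ columns, and define
$$\hat\Omega=E_1(E_1'SE_1)^{-1}E_1'+S^-E_2(E_2'S^-E_2)^{-1}E_2'S^- .\tag{4}$$
This is a function of $(S^+,S^-)$, because $S=(S^+)^+$. Like the estimator of James and Stein [9], it is equivariant under a triangular group.

**Theorem 1.** *Let $n<p\le 2n$.*

*(i) The matrix $\hat\Omega$ is almost surely positive definite, and the joint law of the eigenvalues of $\hat\Omega\Sigma$ does not depend on $\Sigma$. Moreover, $\mathcal D_n(\infty)\le C\sqrt{\log p}/p$ with an absolute constant $C$.*

*(ii) If $p/n\to c\in(1,2)$, then $\inf_\Sigma P(\Lambda(\hat\Omega,\Sigma)\le C)\to1$, and $a/n\le\mathcal D_n(\infty)\le C/n$ for large $n$.*

**Proof.** (i) Both blocks have order at most $n$, so the inverses in (4) exist almost surely. With $J=S^-_{12}(S^-_{22})^{-1}$,
$$\hat\Omega=\begin{pmatrix}I&J\\0&I\end{pmatrix}\begin{pmatrix}S_{11}^{-1}&0\\0&S^-_{22}\end{pmatrix}\begin{pmatrix}I&0\\J'&I\end{pmatrix},\tag{5}$$
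which is positive definite. Take $A$ lower triangular in (1). Then $A'E_1=E_1A_{11}'$ and $A^{-1}E_2=E_2A_{22}^{-1}$. Hence $A'\hat\Omega A$ is the matrix (4) formed from $(S_0,S_0^+)$, and it has the eigenvalues of $\hat\Omega\Sigma$. In particular,
$$\log\det\hat\Omega+\log\det\Sigma\overset d=\log\det(S_0^+)_{22}-\log\det(S_0)_{11}.\tag{6}$$
The variances of $\log\chi_j^2$ and $\log\beta_j$ are at most $\psi'(j/2)\le6/j$, where $\psi'$ is the trigamma function. By (3), the variance of (6) is $O(\log p)$. Estimate $\theta$ by $-p^{-1}\log\det\hat\Omega$, corrected for its known bias.

(ii) All indices $j$ that enter (6) through (3) are now of order $n$. The variance is therefore bounded, and $\mathcal D_n(\infty)\le C/n$.

For the lower bound, compare $\Sigma=I$ with $\Sigma=(1+(np)^{-1/2})I$. In both cases $S^-=S^+$, and the two laws of $Y$ have Kullback–Leibler divergence at most $1/4$. Le Cam's two-point bound gives $\mathcal D_n(\infty)\ge a/n$.

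To bound $\Lambda$, we may take $\Sigma=I$. By (2), with probability tending to one the singular values of $X$, $E_1'X$ and $E_2'X$ lie in $[a\sqrt n,C\sqrt n]$. The three factors in (5) and their inverses are then bounded. $\square$

The next estimator works for every $c>1$. Let $e_k(\Sigma)$ be the $k$th elementary symmetric function of the eigenvalues. For a distribution $F$ on $(0,\infty)$ put $h_F(x)=\int\frac{x\tau}{1+x\tau}\,dF(\tau)$, and write $h_\Sigma$ when $F=F^\Sigma$. Further, let
$$\varepsilon=\frac{34\log p}{p},\qquad \rho=\frac{\kappa}{\log^4n},\qquad
\Phi_\pm(x)=\frac1p\log\frac{\det(I+x\Sigma^{\pm1})}{\det(I+x\hat\Sigma^{\pm1})}.$$

**Theorem 2.** *Let $p/n\to c>1$ and let $n$ be large. For every $1\le\kappa\le\infty$ there is an estimator $\hat\Sigma\in\mathcal C_\kappa$ such that, for each $\Sigma\in\mathcal C_\kappa$, the following hold with probability at least $1-Cp^{-2}$:*

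*(i) $|\log e_k(\hat\Sigma^{\pm1})-\log e_k(\Sigma^{\pm1})|\le33\log p$ for all $k\le n$;*

*(ii) $\sup_{x>0}|h_{\hat\Sigma}(x)-h_\Sigma(x)|\le(1-2n/p)_++2\sqrt\varepsilon$;*

*(iii) if $\kappa<\infty$, then $|\Phi_\pm(x)|\le\varepsilon+4\operatorname{artanh}\exp(-a\,x^{-1/2}\rho^{-1/4})$ for all $x>0$.*

**Proof.** (i) Since $p\ge n+2$, the minors in (3) have finite means. Put
$$\hat e_k^{+}=\frac{e_k(S)}{E\det(S_0)_{II}},\qquad \hat e_k^{-}=\frac{e_k(S^-)}{E\det(S_0^+)_{II}}.$$
To find their laws we may take $\Sigma$ diagonal. Expansion in principal minors shows that $\hat e_k^\pm/e_k(\Sigma^{\pm1})$ is a convex combination of variables distributed as $\xi$, the corresponding minor in (3) divided by its mean.

Normalize each factor in (3) to have mean one. For $j\ge3$, Jensen's inequality bounds the moment of order $-1/4$ of the normalized $\chi^2_j$, and of the normalized $1/\chi_j^2$, by $(j/(j-2))^{1/4}$. The moment is also finite for $\chi_1^2$ and $\chi_2^2$. The moment for $\beta_j$ is at most that for $\chi^2_j$, because $\chi_j^2\overset d=\beta_j\chi^2_{j+p-n}$ with independent factors. The products telescope, giving $E\xi^{-1/4}\le Cp$.

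By convexity, the ratio $\hat e_k^\pm/e_k(\Sigma^{\pm1})$ obeys the same bound, and its mean is one. By Markov's inequality, all $2n$ ratios lie in $[p^{-16},p^{16}]$ with probability at least $1-Cp^{-2}$.

Fix a dense sequence in $\mathcal C_\kappa$. Let $\hat\Sigma$ be its first member with $|\log e_k(\hat\Sigma^{\pm1})-\log\hat e_k^\pm|<17\log p$ for all $k\le n$ and both signs, and let $\hat\Sigma=I$ if there is none. On the event just described such a member exists, and (i) holds. The rest of the proof is deterministic.

(ii) The numbers $x^ke_k(\Sigma)/\det(I+x\Sigma)$, $0\le k\le p$, form a probability distribution with mean $ph_\Sigma(x)$. If this mean is at most $n$, the indices $k\le n$ carry mass at least $1/(n+1)\ge1/p$. Then (i) gives $\det(I+x\Sigma)\le p^{34}\det(I+x\hat\Sigma)$. Exchanging the two matrices, and repeating the argument for their inverses, we obtain
$$|\Phi_\pm(x)|\le\varepsilon\quad\text{whenever}\quad \max\{h_{\Sigma^{\pm1}}(x),h_{\hat\Sigma^{\pm1}}(x)\}\le n/p.\tag{7}$$

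The function $s\mapsto\Phi_\pm(e^s)$ has derivative $h_{\Sigma^{\pm1}}(e^s)-h_{\hat\Sigma^{\pm1}}(e^s)$, and its second derivative has modulus at most $1/4$. Taylor's formula with step $-4\sqrt\eta$ yields
$$|\Phi_\pm|\le\eta\ \text{ on }(0,x]\quad\Longrightarrow\quad|h_{\Sigma^{\pm1}}-h_{\hat\Sigma^{\pm1}}|\le\sqrt\eta\ \text{ on }(0,x].\tag{8}$$
Let $x_1$ solve $\max(h_\Sigma,h_{\hat\Sigma})=n/p$ and let $x_2$ solve $\min(h_\Sigma,h_{\hat\Sigma})=1-n/p$. Since $h_{\Sigma^{-1}}(1/x)=1-h_\Sigma(x)$, (7) and (8) give $|h_\Sigma-h_{\hat\Sigma}|\le\sqrt\varepsilon$ on $(0,x_1]\cup[x_2,\infty)$. If $x_1<x<x_2$, monotonicity places both $h_\Sigma(x)$ and $h_{\hat\Sigma}(x)$ in $[n/p-\sqrt\varepsilon,\,1-n/p+\sqrt\varepsilon]$.

(iii) By (7), $|\Phi_\pm|\le\varepsilon$ on $(0,x_0]$, where $x_0=n/(p\sqrt\kappa)$. The functions $\Phi_\pm$ are holomorphic off $(-\infty,0]$ and satisfy $|\operatorname{Im}\Phi_\pm|<\pi$ there. Therefore
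$$f(\zeta)=\tanh\big(\tfrac14\Phi_\pm(x_0+\zeta^2)\big)$$
is bounded by one on the half-plane $\operatorname{Re}\zeta>0$. On the boundary segment $(-i\sqrt{x_0},i\sqrt{x_0})$ it is bounded by $\varepsilon\le n^{-1/2}$.

For $x>x_0$, the harmonic measure of this segment at $\zeta=\sqrt{x-x_0}$ is $\omega=\frac2\pi\arcsin\sqrt{x_0/x}\ge\frac2\pi\sqrt{x_0/x}$. The two-constants theorem [10] gives $|f(\zeta)|\le n^{-\omega/2}$. It remains to insert $\sqrt{x_0}\log n=\sqrt{n/p}\,\rho^{-1/4}$. $\square$

Part (iii) explains the fourth power of the logarithm. The matrix $S^+$ resolves the spectrum within a factor of about $\log^2n$ of the upper endpoint, and $S^-$ does the same at the lower endpoint. The two ranges meet when $\kappa$ is of order $\log^4n$. We now show that, for $c>2$, no joint use of the two matrices closes the gap between the ranges.

## 3 Covariance matrices that $S^+$ and $S^-$ cannot tell apart

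Write $p=2N+r$ with $N\ge n$ and $r\ge1$. Split $X$ into row blocks $X_1,X_2,X_3$ of heights $N,r,N$, and set
$$M_1=X_2X_1^+,\qquad M_3=X_2X_3^+,\qquad \pi_B=P\big(\max\{\|M_1\|,\|M_3\|\}>B\big).$$
Almost surely $M_1X_1=M_3X_3=X_2$.

Priors with matching moments are a standard device [11, 12], as is the second-moment bound for a weak spike [13]. The new step below is a random triangular change of coordinates. It has determinant one and bounded condition number, and it hides the middle block behind Gaussian noise in $Y$ and $V$ simultaneously.

**Theorem 3.** *Let $1\le m\le r$, $d=r-m+1$, $B\ge1$ and $\kappa<\infty$. Suppose that*
$$t:=\frac{10^{-8}\,d\sqrt\kappa}{pB^2}\ge1,$$
*and put $T=\sqrt\kappa/16$. Let $\tau_*\in[1/t,t]$, let $K\ge0$ be an integer, and let $\mu_0,\mu_1$ be probability measures on $[1/t,t]$ with $\int\tau^jd\mu_0=\int\tau^jd\mu_1$ for all integers $|j|\le K$. Then there are priors $\Pi_0,\Pi_1$ on $\mathcal C_\kappa$ with the following properties.*

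*(i) Under $\Pi_i$ we have $\Sigma=L\operatorname{diag}(TI_N,R^2,T^{-1}I_N)L'$, where $\det L=1$ and $\|L^{\pm1}\|\le4$. The eigenvalues of $R^2$ are $m$ independent draws from $\mu_i$ and $r-m$ copies of $\tau_*$.*

*(ii) The total variation distance between the two resulting laws of $(Y,V)$ satisfies*
$$\mathrm{TV}\le m\,20^{-K-1}+2\pi_B+8e^{-32p}.$$

**Proof.** *Step 1: the priors.* Let $u_1,\dots,u_m$ be a uniformly distributed orthonormal system in $\mathbb R^r$. Let $s_j=\pm\sqrt{\tau_j}$, with independent fair signs and independent $\tau_j\sim\mu_i$, and let $s_*=\sqrt{\tau_*}$. Define
$$R=s_*I+\sum_{j=1}^m(s_j-s_*)u_ju_j',\qquad 
L=\begin{pmatrix}I_N&0&0\\G_1&I_r&0\\G_3&G_2'&I_N\end{pmatrix}.$$
The entries of $G_1,G_2,G_3$ are independent $N(0,1/(100p))$, independent of $R$.

By (2), the event $\max_j\|G_j\|\le1$ fails with probability at most $3e^{-32p}$. On this event $\|L\|\le3$. Also $\|L^{-1}\|\le4$, since the lower blocks of $L^{-1}$ are $-G_1$, $-G_2'$ and $G_2'G_1-G_3$. As $t\le T$, it follows that $\Sigma\in\mathcal C_\kappa$.

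We define $\Pi_i$ by conditioning on this event, which gives (i). For (ii) we drop the conditioning, at a total cost of $6e^{-32p}$.

*Step 2: an identity.* In (1) take $A=L\operatorname{diag}(T^{1/2}I,R,T^{-1/2}I)$, and put
$$H_1=G_1+T^{-1/2}RM_1,\qquad H_2=G_2-T^{-1/2}R^{-1}M_3,\qquad H_3=G_3+T^{-1/2}H_2'RM_1 .$$
Multiply out $Y=AX$ and solve $A'V=X$, using $G_1'H_2-G_3'=H_1'H_2-H_3'$. The row blocks are
$$\begin{aligned}
Y_1&=T^{1/2}X_1,& V_3&=T^{1/2}X_3,\\
Y_2&=T^{1/2}H_1X_1,& V_2&=-T^{1/2}H_2X_3,\\
Y_3&=T^{1/2}H_3X_1+T^{-1/2}(X_3+M_3'X_2),\quad& V_1&=T^{1/2}(H_1'H_2-H_3')X_3+T^{-1/2}X_1 .
\end{aligned}$$
Thus $(Y,V)$ is a function of $(X,H_1,H_2,H_3)$, and this function does not involve $R$.

*Step 3: reduction to Gaussian shifts.* Let $\sigma=\sqrt T/(30B\sqrt p)$ and
$$Z_1=R+\sigma\Xi_1,\qquad Z_2=R^{-1}+\sigma\Xi_2,$$
where $\Xi_1,\Xi_2$ are independent $r\times r$ standard normal matrices. Suppose that a linear map $\mathcal A$ has norm at most $3B/\sqrt T$ with respect to the Frobenius norms. Then the noise in $\mathcal AZ_1$ has covariance at most $(100p)^{-1}I$. By adding independent normal noise we can therefore produce $\mathcal AR$ plus independent $N(0,1/(100p))$ entries. The same applies to $Z_2$ and $R^{-1}$.

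Consider the following procedure, whose only input is $(Z_1,Z_2)$.

1. Draw $X$, and stop if $\max\{\|M_1\|,\|M_3\|\}>B$.
2. Produce $H_2$ from $Z_2$ by the map $Z\mapsto-T^{-1/2}ZM_3$, and stop if $\|H_2\|>2$.
3. Produce $(H_1,H_3)$ from $Z_1$ by the map $Z\mapsto T^{-1/2}(ZM_1,H_2'ZM_1)$, whose norm is at most $\sqrt5B/\sqrt T$.

For fixed $R$, the pair $(G_1,G_3)$ is independent of $(X,H_2)$. Hence the procedure reproduces the law of $(X,H_1,H_2,H_3)$ outside the stopping event. Since $\|R^{-1}\|\le\sqrt t\le\sqrt T/B$, that event has probability at most $\pi_B+P(\|G_2\|>1)\le\pi_B+e^{-32p}$. It remains to show that the two laws of $(Z_1,Z_2)$ are within $m20^{-K-1}$.

*Step 4: one eigenvalue at a time.* Change the laws of $s_1,\dots,s_m$ successively. At the $j$th change, condition on all pairs $(s_l,u_l)$ with $l\ne j$. Then $u=u_j$ is uniform on the unit sphere of a $d$-dimensional space. After subtracting known matrices, we observe
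$$\big((s-s_*)uu'+\sigma\Xi_1,\ (s^{-1}-s_*^{-1})uu'+\sigma\Xi_2\big).$$
Let $f_0,f_1$ be the two mixture densities relative to pure noise, and let $\nu$ be the difference of the two laws of $s$. With $\tilde u$ an independent copy of $u$, and $E_0$ the expectation under pure noise,
$$E_0(f_1-f_0)^2=\iint E\exp\Big(\frac{\gamma(s,\tilde s)(u'\tilde u)^2}{\sigma^2}\Big)d\nu(s)\,d\nu(\tilde s),$$
where
$$\gamma(s,\tilde s)=(s-s_*)(\tilde s-s_*)+(s^{-1}-s_*^{-1})(\tilde s^{-1}-s_*^{-1}).$$

Expand the exponential. The power $\gamma^k$ is a Laurent polynomial in $s$ with exponents between $-k$ and $k$. Odd moments of $\nu$ vanish because of the random sign, so all terms with $k\le K$ vanish. For the others, use
$$|\gamma|\le8t,\qquad E(u'\tilde u)^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{2^kk!}{d^k}.$$
With $q=16t/(d\sigma^2)=0.002304$ we obtain $E_0(f_1-f_0)^2\le4q^{K+1}/(1-q)$. Each change therefore costs at most $(q^{K+1}/(1-q))^{1/2}\le20^{-K-1}$ in total variation. $\square$

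The measures $\mu_0,\mu_1$ are supplied by an explicit construction.

**Lemma 1.** *Let $K\ge1$ be an integer, $\tau_0\ge4$, $t\ge4\tau_0$ and $z=K^2\tau_0/t$. There are probability measures $\mu_0,\mu_1$ on $[1/t,t]$ whose moments of all integer orders $|j|\le K$ agree and for which*
$$\int\log\tau\,d(\mu_1-\mu_0)\ge2e^{-10\sqrt z}\log(\tau_0/2).$$

**Proof.** Put $w(\tau)=\tau+1/\tau$, $w_0=w(\tau_0)$ and $\Delta=w(t)-w_0$, so that $\Delta\ge t/2$. With $P_K$ the Chebyshev polynomial of the first kind, let
$$Q(w)=(w-w_0)\,P_K\big(1-2(w-w_0)/\Delta\big).$$
Its roots are $w_0$ and $w_j=w_0+\Delta\sin^2\phi_j$, where $\phi_j=(2j-1)\pi/(4K)$ and $1\le j\le K$. Define $\tau_j\in[\tau_0,t]$ by $w(\tau_j)=w_j$, put $v_j=\tau_j-1/\tau_j$, and set
$$\nu=\sum_{j=0}^K\frac{v_0}{v_jQ'(w_j)}\big(\delta_{\tau_j}-\delta_{1/\tau_j}\big).$$
For $1\le|k|\le K$, the quotient $(\tau^k-\tau^{-k})/(\tau-\tau^{-1})$ is a polynomial in $w$ of degree less than $K$. Its divided difference at $w_0,\dots,w_K$ is zero. Hence $\int\tau^kd\nu=0$ for $|k|\le K$.

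We have $Q'(w_0)=1$ and, for $j\ge1$,
$$|Q'(w_j)|=K\tan\phi_j\ge\frac{(2j-1)\pi}4,\qquad v_j\ge w_j-w_0\ge\frac{t(2j-1)^2}{8K^2}.$$
The positive and negative parts of $\nu$ thus have a common mass of at most
$$1+\frac{32z}{\pi}\sum_{j\ge1}(2j-1)^{-3}\le1+11z\le e^{5\sqrt z}.$$
Let $\mu_1$ and $\mu_0$ be these two parts, normalized.

Now use the identity
$$\frac{d}{dx}\log\frac{1+x\tau}{1+x/\tau}=\frac{\tau-1/\tau}{x\,(w(x)+w(\tau))},\tag{9}$$
whose integral over $(0,1)$ is $\log\tau$. Together with the partial fraction expansion of $1/Q$, it gives
$$\int\log\tau\,d\nu=2\int_0^1\frac{v_0\,dx}{x\,(w(x)+w_0)\,P_K\big(1+2(w(x)+w_0)/\Delta\big)}.$$
The integrand is positive. For $x\ge1/\tau_0$, the argument of $P_K$ is at most $1+10\tau_0/t$. Since $P_K(1+y)\le e^{K\sqrt{2y}}$ for $y\ge 0$, this factor is at most $e^{5\sqrt z}$. By (9), the remaining factor has integral at least $\log(\tau_0/2)$ over $[1/\tau_0,1]$. $\square$

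## 4 Quantification of the estimation error beyond $p=2n$

**Theorem 4.** *(i) If $p>2n$, then $\mathcal D_n(\infty)=\infty$.*

*In (ii)–(iv), let $p/n\to c>2$ and $\kappa=\kappa_n<\infty$.*

*(ii) For large $n$, every positive definite estimator $\hat\Omega$ satisfies*
$$\sup_{\Sigma\in\mathcal C_\kappa}P\big(\Lambda(\hat\Omega,\Sigma)\ge a\sqrt\kappa\big)\ge1/3 .$$

*(iii) There is $\kappa_0=\kappa_0(c)$ such that, for large $n$ and $\kappa_0\le\kappa\le\log^4n$,*
$$a\,n^{-C\kappa^{-1/4}}\le\mathcal D_n(\kappa)\le C\,n^{-a\kappa^{-1/4}}.$$

*(iv) If $\kappa/\log^4n\to\infty$, then*
$$\mathcal D_n(\kappa)=\Big(\frac{c-2}{2c}+o(1)\Big)\log\frac{\kappa}{\log^4n}.$$

*All the lower bounds also hold for estimators based on $(Y,V)$.*

**Proof.** Under the priors of Theorem 3, $p\,\theta(\Sigma)=\sum_{j\le m}\log\tau_j+(r-m)\log\tau_*$. Comparing an estimator with the two prior means of $\theta$ gives
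$$\mathcal D_n(\kappa)\ge\frac m{2p}(1-\mathrm{TV})\int\log\tau\,d(\mu_1-\mu_0)-\frac{\sqrt m}{p}\max_i\operatorname{sd}_{\mu_i}(\log\tau).\tag{10}$$
This holds for estimators based on $(Y,V)$. We take $\tau_*=1$ except in (ii).

(i) Take $N=n$, $m=1$, $K=0$, $\mu_0=\delta_{1/t}$ and $\mu_1=\delta_t$. Fix $B$ with $\pi_B\le1/5$. Then $\mathrm{TV}\le1/2$, and (10) gives $\mathcal D_n(\kappa)\ge(\log t)/(2p)$. Let $\kappa\to\infty$.

For the other parts, fix $0<\delta<(c-2)/3$ and let $N=\lceil(1+\delta)n\rceil$. By (2), there is $B=B(c,\delta)$ with $\pi_B\to0$. In each case below $d\ge\delta n$, so that $a\sqrt\kappa\le t\le\sqrt\kappa$ with $a=a(c,\delta)$.

(ii) Since $\Lambda\ge1$, we may assume $t\ge1$. Take $m=1$, $K=0$, $\tau_*=1/t$, $\mu_0=\delta_{1/t}$ and $\mu_1=\delta_t$. Congruence by $L$ changes each eigenvalue by a factor of at most 16. Hence $\lambda_{N+1}(\Sigma)\le16/t$ under $\Pi_0$, and $\lambda_{N+1}(\Sigma)\ge t/16$ under $\Pi_1$.

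Whenever $\Lambda(\hat\Omega,\Sigma)<t/16$, comparing $\lambda_{N+1}(\hat\Omega^{-1})$ with one identifies the prior. The two error probabilities of any test sum to at least $1-\mathrm{TV}\ge2/3$, which proves the claim.

(iii) We have $\theta(\Sigma)-\theta(\hat\Sigma)=\Phi_+(1)-\Phi_-(1)$ and $\rho^{-1/4}=\kappa^{-1/4}\log n\ge1$. The upper bound follows from Theorem 2(iii). The term $\varepsilon$ and the contribution $Cp^{-2}\log\kappa$ of the exceptional event are absorbed by taking $a<1/2$.

For the lower bound take $m=r-\lceil\delta n\rceil$ and $K=\lceil\log p\rceil$. Then $\mathrm{TV}\to0$, and (10) with Lemma 1 gives
$$\mathcal D_n(\kappa)\ge\Big(\frac{c-2-3\delta}{c}+o(1)\Big)e^{-10K\sqrt{\tau_0/t}}\log\frac{\tau_0}2-\frac{\log t}{\sqrt p}\tag{11}$$
whenever $4\le\tau_0\le t/4$. Choose $\tau_0=4$, which is allowed if $\kappa_0$ is large. The first term is at least $a\,n^{-C\kappa^{-1/4}}$. For large $\kappa_0$ it exceeds $a\,n^{-1/4}$ and dominates the second term.

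(iv) In (11) choose $\tau_0=\delta t/K^2$. Then $\log(\tau_0/2)=\frac12\log\rho+O(1)$ and $(\log t)/\sqrt p=o(\log\rho)$. Consequently
$$\liminf_{n\to\infty}\frac{\mathcal D_n(\kappa)}{\log\rho}\ge\frac{c-2-3\delta}{2c}\,e^{-10\sqrt\delta},$$
and we let $\delta\to0$.

For the upper bound put $b=\frac12\log\rho$ and $x=e^{-b}$. Let $g(y)=(y+b)_+-(y-b)_+-b$, which is $y$ clipped to $[-b,b]$. Uniformly in $\tau>0$,
$$\log\tau=\log(1+x\tau)-\log(1+x/\tau)+g(\log\tau)+O(1).\tag{12}$$
Work on the event of Theorem 2. Its part (iii) gives $|\Phi_\pm(x)|\le C$, which controls the spectral averages of the first two terms on the right.

Next, $\lambda_1\cdots\lambda_k\le e_k\le2^p\lambda_1\cdots\lambda_k$. By Theorem 2(i), the quantity
$$\sum_{i\le n}(\log\lambda_i-y)_+=\max_{0\le k\le n}\sum_{i\le k}(\log\lambda_i-y)$$
differs by $O(p)$ between $\Sigma$ and $\hat\Sigma$, uniformly in $y$. So does $\sum_{i\le n}g(\log\lambda_i)$. Since $g$ is odd, the same argument for the inverses covers $\sum_{i>p-n}g(\log\lambda_i)$. By (12), the estimator
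$$\hat\theta=\theta(\hat\Sigma)-\frac1p\sum_{i=n+1}^{p-n}g\big(\log\lambda_i(\hat\Sigma)\big)$$
has error at most $(1-2n/p)\,b+C$. The exceptional event contributes $O(p^{-2}\log\kappa)=o(\log\rho)$. $\square$

The identity matrix has $\Lambda(I,\Sigma)\le\sqrt\kappa$ on $\mathcal C_\kappa$. For $c>2$, part (ii) therefore says that the two inverses improve on this worst-case guarantee by at most a constant factor. For $1<c<2$, the estimator (4) removes the dependence on $\kappa$ altogether.

We can now characterize uniform consistency.

**Corollary 1.** *Let $p/n\to c>1$ and $1\le\kappa_n\le\infty$. Then*
$$\mathcal L_n(\kappa_n)\to0\quad\Longleftrightarrow\quad c\le2\ \text{ or }\ \kappa_n=o(\log^4n).$$
*For $c\ne2$, the same condition is equivalent to $\mathcal D_n(\kappa_n)\to0$.*

**Proof.** The statement on $\mathcal D_n$ follows from Theorems 1 and 4(iii), because the risk is nondecreasing in $\kappa$.

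Suppose that the condition holds. On the event of Theorem 2, $\sup_x|h_{\hat\Sigma}-h_\Sigma|\to0$ uniformly in $\Sigma$. For $c\le2$ this is part (ii) of that theorem. For $\rho\to0$ it follows from part (iii) and (8), applied on $(0,1]$ with both signs.

With the logistic density $\ell(s)=e^s/(1+e^s)^2$, we have
$$h_F(x)=1-\int\ell(s+\log x)F(e^s)\,ds.\tag{13}$$
The Fourier transform of $\ell$ is $\pi y/\sinh(\pi y)$ and has no zeros. By Wiener's theorem [14], the translates of $\ell$ span a dense subspace of $L^1(\mathbb R)$. Given $\eta>0$, approximate $\eta^{-1}\mathbf 1_{[0,\eta]}$ within $\eta/2$ by a finite combination of them. For large $n$, (13) then gives
$$\sup_y\Big|\frac1\eta\int_y^{y+\eta}\big(F^\Sigma(e^s)-F^{\hat\Sigma}(e^s)\big)ds\Big|\le\eta .$$
By monotonicity, $d_L(F^{\hat\Sigma},F^\Sigma)\le\eta$. Since $d_L\le1$, it follows that $\mathcal L_n(\kappa_n)\to0$.

Conversely, let $c>2$, and suppose that $\kappa_n\ge\rho\log^4n$ along a subsequence for some fixed $\rho\in(0,1]$. Assume that $\hat F$ is uniformly consistent. Restrict attention to $\kappa=\rho\log^4n$. For fixed $x\in(0,1)$,
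$$\theta(\Sigma)=\frac1p\log\frac{\det(I+x\Sigma)}{\det(I+x\Sigma^{-1})}+\int_x^{1/x}h_\Sigma(y)\frac{dy}y+\log x .$$
Estimate the first term by inserting $\hat\Sigma$, and the integral by inserting $\hat F$. Formula (13) gives $|h_F-h_G|\le2d_L(F,G)$. Hence, by Theorem 2(iii), along the subsequence
$$\limsup\mathcal D_n(\rho\log^4n)\le8\operatorname{artanh}\exp(-a\,x^{-1/2}\rho^{-1/4}).$$
The right side tends to zero with $x$. This contradicts the bound $\mathcal D_n(\rho\log^4n)\ge a\exp(-C\rho^{-1/4})$ of Theorem 4(iii). $\square$

## 5 Illustration

The threshold is visible with a single observation. For $n=1$ and $p=2$, relation (6) reads
$$\log\det(\hat\Omega\Sigma)\overset d=\log(x_2^2/x_1^2)-2\log(x_1^2+x_2^2),$$
with $x_1,x_2$ independent standard normal. The two terms are independent and have variances $\pi^2$ and $2\pi^2/3$. Thus $\theta$ is estimated with root mean squared error $\frac\pi2\sqrt{5/3}\approx2.03$ for every $\Sigma$. For $n=1$ and $p=3$, every estimator has unbounded risk.

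The three concentration ratios simulated in [1] fall into three different regimes. For $\kappa=n$ our results give the following.

| Ratio | Minimax error for $\theta$ | Spectral distribution uniformly estimable |
|---|---|---|
| $c=1.07$ | of order $1/n$ | yes |
| $p=2n$ | $O(\sqrt{\log n}/n)$ | yes |
| $c=10$ | $(0.4+o(1))\log n$ | no |

The constant guess $\hat\theta=0$ has maximal error $0.5\log n$ here. At $c=10$, the best use of both inverses asymptotically removes one fifth of it.

## 6 Summary

For normal data, the reflexive and Moore–Penrose inverses together determine much more than two moments of the precision matrix. When $c\le2$, they yield a uniformly consistent estimator of the distribution of the log-eigenvalues with no assumption on $\Sigma$. When $1<c<2$, they also yield an explicit estimator of $\Sigma^{-1}$ that is correct up to a bounded factor.

These conclusions stop at $c=2$. Beyond it, uniform consistency holds exactly when $\kappa=o(\log^4n)$. If $\kappa/\log^4n\to\infty$, the minimax error of the normalized log-determinant is asymptotically $\frac{c-2}{2c}\log(\kappa/\log^4n)$. Access to the gradients of the log-density at all observations changes neither statement. We have not determined the best constants in the exponents of Theorem 4(iii), or the exact order of $\mathcal D_n(\infty)$ at $p=2n$.
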